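# Ordering Beyond the Censoring Level: Minimax Recovery of Demand Generated by Independent Customers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sales reveal demand only up to the inventory level, so nonparametric newsvendor models treat the rest of the demand distribution as unknowable. We show that it can be learned when demand is a sum of independent purchases of size at most $b$. The number of customers and their individual purchase distributions are unknown. Suppose that the standard deviation of demand is of order $\sigma$, that $V=\sigma^2/b^2$ exceeds a large constant, and that the stockout probability is bounded away from one. From $n$ independent periods of sales, the minimax Wasserstein error for the *entire* demand distribution is of order $\sigma n^{-1/2+\Theta(1/\log(V/\log n))}$ while $\log n$ is at most a small multiple of $V$. For larger $n$ it is $\sigma e^{-\Theta(V)}$. An explicit iteration attains these rates. When $V/\log n\to\infty$, a maximin order has regret at most $(b/\sqrt n+\sigma/n)\,n^{o(1)}$ with high probability, even if the optimal order exceeds every inventory level in the data. Up to the factor $n^{o(1)}$, this is the best worst-case guarantee possible with uncensored demand. The recovery rates extend to a fixed number of products with a well-conditioned covariance matrix, without any model of stockout substitution.

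**Keywords:** newsvendor, censored demand, distributionally robust optimization, minimax rates, sums of independent random variables.

## 1 Introduction

A firm that has always stocked $k$ units, and has often sold out, wants to know how much demand it lost and how much more it should order. The paper *Data-Driven Distributionally Robust Newsvendor Models with Censored Demand* (henceforth DRN) extends the maximin model of Scarf (1958) to sales data, but it confines the order to $q\le k$. Its authors observe that the standard de-censoring formula requires normal demand, and that they know of no simple general technique for other distributions. They also leave open the case of several correlated products with different inventory levels.

Without any assumption on demand, sales say nothing about how probability is arranged above $k$. The known impossibility results, however, allow that probability to be moved at will. Demand is usually the total of many small purchases. We assume only that these purchases are independent and bounded. This class of distributions is infinite-dimensional and requires no density. We determine how much of a distribution in the class can be recovered from its lower part, and the answer is nearly all of it, at nearly the uncensored rate.

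### 1.1 Contributions

All results assume independent purchases of size at most $b$, a sufficiently large $V=\sigma^2/b^2$, and a probability of at least $p>0$ that no stockout occurs.

1. **A De-Censoring Procedure**: We give an iteration that reconstructs the whole demand distribution from sales censored at a single level (Theorem 1).

2. **The Optimal Rate**: We prove matching lower bounds (Theorem 2). They identify the loss in the exponent due to censoring up to a constant factor. They also show that the identification gap, which no amount of data removes, is $e^{-\Theta(V)}$.

3. **Orders Above the Censoring Level**: We build a maximin model with a finite-sample valid ambiguity set and no constraint $q\le k$. When $V/\log n\to\infty$, its regret matches the uncensored minimax regret up to a factor $n^{o(1)}$ (Theorem 3).

4. **Multiple Products**: For a fixed number of products with a well-conditioned covariance matrix, the periods without a stockout determine joint demand at the same rate, however customers substitute after a stockout (Theorem 4).

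#### 1.1.1 The Newsvendor with Censored Demand.

Parametric methods recover the hidden tail by assuming its form, for example normal (Cohen, 1959; Nahmias, 1994) or negative binomial (Agrawal & Smith, 1996). The Kaplan–Meier policy (Huh et al., 2011) assumes no form, but it has no information above the largest inventory level. Bu et al. (2023) and Hssaine & Sinclair (2024) quantify the resulting irreducible loss, and Kumar & Mouchtaki (2026) compute exact worst-case regrets and the value of exploratory orders. Chen et al. (2026) study partial identification under informative stocking. For several products, estimates of demand typically rest on a choice model (Vulcano et al., 2012; Wang et al., 2026). Our results use neither a parametric family, nor exploration, nor a choice model.

#### 1.1.2 Recovering a Distribution from a Part of It.

The closest earlier work is in probability theory. Rossberg (1974) proved that an infinitely divisible law that is normal on a half-line is normal. Ibragimov (1977) extended this uniqueness theorem to infinitely divisible laws whose characteristic function is analytic in a half-plane. These theorems give no rates, and Theorem 2 shows that exact uniqueness fails for general sums.

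Sums of independent integer variables can be learned from uncensored samples (Daskalakis et al., 2012; Diakonikolas et al., 2016). From truncated samples, Daskalakis et al. (2021) extrapolate densities with very smooth logarithms. To our knowledge, no rates were known for general independent sums under censoring.

We borrow several tools. Our iteration alternates between data and transform in the manner of Gerchberg (1974) and Papoulis (1975), and it extrapolates by an inequality of Turán (1984). The regret bound combines a frequency argument of the kind used by Halász (1977) with a large-sieve estimate as in Donoho & Logan (1992).

## 2 Background and Baseline Model

The unit revenue is $r$, the unit cost is $c\in(0,r)$, and $\rho=1-c/r$. Under a demand distribution $F$, the order $q\geq0$ earns
$$\pi_F(q)=\mathbb E_F[r\min(D,q)-cq]=r\int_0^q(\rho-F(x))\,dx .$$
The smallest $\rho$-quantile $q_F$ is optimal, and the regret of $q$ is $\pi_F(q_F)-\pi_F(q)$. We measure estimation error by $\|F-G\|_1=\int|F-G|$, which is the Wasserstein distance. It bounds the error in mean demand and in expected lost sales, and $|\pi_F(q)-\pi_G(q)|\le r\|F-G\|_1$ for every $q$.

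Let $\mathcal C_b$ be the set of laws of
$$D=X_1+\dots+X_N+Z .$$
Here the terms are independent, $N$ is arbitrary, each $X_i$ has an arbitrary law on $[0,b]$, and $Z$ is compound Poisson with jumps in $(0,b]$. Either part may be absent. Fix $p\in(0,1)$ and define
$$\mathcal D=\{F\in\mathcal C_b:\ \sigma\le\sigma_F\le2\sigma,\ F(k-)\ge p\},\qquad V=\sigma^2/b^2,$$
where $\mu_F$ and $\sigma_F$ denote the mean and standard deviation of $F$. The ratio $V$ measures the effective number of customers.

We observe $\min(D_t,k)$ for $n$ independent demands with law $F$, and $H$ is the empirical distribution function of these sales. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), with probability at least $1-\alpha$,
$$\sup_{x<k}|H(x)-F(x)|\le\varepsilon_n:=\sqrt{\log(2/\alpha)/(2n)}.\tag{1}$$

The baseline method fits a normal law. Its justification is the Berry–Esseen inequality, which for $G\in\mathcal C_b$ reads
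$$\sup_x\big|G(x)-\Phi((x-\mu_G)/\sigma_G)\big|\le b/\sigma_G .\tag{2}$$
This leaves a bias that can be of order $V^{-1/2}$ however large $n$ is.

Throughout, $C$ and $\gamma$ denote large and small positive constants that may change from line to line. They depend only on $p$ unless stated otherwise. For a data accuracy $\varepsilon$, put
$$L=\min\{\log(1/\varepsilon),\gamma_0V\},\qquad m=6\Big\lceil\frac{L}{\log(V/L)}\Big\rceil,\qquad \delta(\varepsilon,V)=C_0\exp\Big(-L+\frac{C_0L}{\log(V/L)}\Big).$$
The constant $C_0$ is fixed by the proofs, and $\gamma_0$ is then taken small enough that $\log(1/\gamma_0)\ge\max\{12,2C_0\}$. We always assume $\varepsilon\le\varepsilon_0$ and $V\ge V_0$ for suitable constants $\varepsilon_0$ and $V_0$. In particular, $6\le m\le L$ and $\varepsilon\le\delta\le1/2$.

## 3 A Data-Driven Maximin Model Beyond the Censoring Level

In this section, $H$ may be any distribution function. We call $G\in\mathcal C_b$ *compatible* if $\sup_{x<k}|G(x)-H(x)|\le\varepsilon$.

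### 3.1 A De-Censoring Procedure

We begin with a normal fit. For $i=1,2$, let $x_i=\inf\{x:H(x)\ge ip/4\}$, and define $\mu_0,\sigma_0$ by $\mu_0+\sigma_0\Phi^{-1}(ip/4)=x_i$.

**Lemma 1.** *Suppose that some $F\in\mathcal D$ is compatible. Then $x_2<k$ and $\sigma/2\le\sigma_0\le3\sigma$. Every compatible $G$ satisfies $|\mu_G-\mu_0|+|\sigma_G-\sigma_0|\le C\sigma_0(\varepsilon+V^{-1/2})$.*

Now measure demand in the units $(x-\mu_0)/\sigma_0$. Weighting a nearly normal law by $e^{-zx}$ moves its bulk about $z$ standard deviations to the left, into the observed region. For large $z$, the sales therefore nearly determine the Laplace transform on the line $\operatorname{Re}s=z$. The next lemma allows us to carry this information to other lines. We state it in $d$ dimensions for use in Section 4, with $\mathcal C_b^d$ defined as before but with purchases in $[0,b]^d$.

**Lemma 2.** *Let $X$ have a translate of a law in $\mathcal C^d_\tau$, where $\tau\le1$. Let its mean $\mu$ and covariance $\Sigma$ satisfy $|\mu|+\|\Sigma-\Sigma_0\|\le\tau$, where $\Sigma_0$ is symmetric and $\|\Sigma_0\|\le\Lambda$. Put $A(s)=\mathbb Ee^{-s\cdot X}$, fix $R\ge1$, and let $m$ be a positive integer with $m\tau^2\le\gamma$. For every $\xi\in\mathbb R^d$ there are $\omega\in\mathbb R^d$ and a complex polynomial $P$ of degree less than $m$ such that*
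$$\big|e^{-z^\top\Sigma_0z/2}A(z+i\xi)-e^{-i\omega\cdot z}P(z)\big|\le\eta:=(Cm\tau^2)^{m/6}$$
*for all real $z$ with $|z|\le R\sqrt m$. Also $A(z)\le C^m$ for these $z$. Here $C$ and $\gamma$ depend only on $d,\Lambda,R$.*

The lemma holds at every frequency $\xi$, including the high frequencies that carry lattice structure and that a normal approximation misses. Functions of the form it produces can be extrapolated stably.

**Lemma 3 (Turán).** *Let $f(\nu)=e^{i\theta_1\nu}P_1(\nu)+e^{i\theta_2\nu}P_2(\nu)$, with $\theta_1,\theta_2$ real and $P_1,P_2$ of degree less than $m$. For every integer $\nu_0\ge0$,*
$$|f(0)|\le\big(e(\nu_0+2m)/m\big)^{2m}\max_{\nu=\nu_0+1,\dots,\nu_0+2m}|f(\nu)|.$$

**Algorithm 1.** Let $K$ be a large constant and put
$$u=K\sqrt m,\qquad z_j=-1+ju/m\ \ (0\le j\le4m+1),\qquad U=z_{4m+1},\qquad\kappa=\Phi^{-1}(p/2).$$
Call $z_{m+1},\dots,z_{3m}$ the *nodes*. In the rescaled units, start with $\widehat F=0$ on $(-\infty,-U)$, $\widehat F=H$ on $[-U,\kappa)$, and $\widehat F=1$ on $[\kappa,\infty)$. Repeat the following steps $\lceil2L\rceil$ times.

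1. At each node compute $y_j(\xi)=e^{-z_j^2/2}(z_j+i\xi)\int e^{-(z_j+i\xi)x}\widehat F(x)\,dx$.
2. For each real $\xi$, fit $f_\xi(z)=e^{-i\omega z}P(z)$ to these $2m$ values by least squares, over $\omega\in[0,2\pi m/u]$ and $\deg P<m$. Break ties by taking the smallest $\omega$.
3. For $z\in\{-1,U\}$, let $\phi_z$ be the function for which $e^{-zx}\phi_z(x)$ has Fourier transform $e^{z^2/2}f_\xi(z)/(z+i\xi)$. Replace $\widehat F$ by $\operatorname{Re}\phi_U$ on $(-\infty,-U)$ and by $1+\operatorname{Re}\phi_{-1}$ on $[\kappa,\infty)$.

Return $\widehat F$ in the original units.

**Theorem 1.** *Suppose that some $F\in\mathcal D$ is compatible, with $\varepsilon\le\varepsilon_0$ and $V\ge V_0$, and let $\delta=\delta(\varepsilon,V)$. Then every compatible $G$, including $F$, satisfies*
$$\|\widehat F-G\|_1\le\sigma\delta,\qquad\|\widehat F-G\|_2^2\le\sigma\delta^2 .$$

Thus two independent sums that agree to within $\varepsilon$ below $k$ agree to within about $\varepsilon^{1-C/\log(V/\log(1/\varepsilon))}$ on the whole line, down to a level exponentially small in $V$.

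*Remark 1.* The theorem is deterministic, so the sampling error and a model error can both be included in $\varepsilon$. Inventory levels that vary, even in response to demand, are also covered as long as they are at least $k$, because the sales then still reveal $\min(D_t,k)$.

### 3.2 The Optimal Rate

Let $\mathcal R(n,V)$ be the infimum of the numbers $a$ with the following property. For every $k$, some estimator has $L^1$ error at most $\sigma a$ with probability at least $3/4$ under each $F\in\mathcal D$.

**Theorem 2.** *There is $\gamma_1>0$ such that the following hold for all sufficiently large $n$ and $V$.*

*(1) If $\log n\le\gamma_1V$, then*
$$\gamma\,n^{-\frac12+\frac{\gamma}{\log(V/\log n)}}\ \le\ \mathcal R(n,V)\ \le\ C\,n^{-\frac12+\frac{C}{\log(V/\log n)}}.$$

*(2) If $\log n>\gamma_1V$, then $e^{-CV}\le\mathcal R(n,V)\le e^{-\gamma V}$.*

*Algorithm 1 attains the upper bounds. The lower bounds hold already for estimating mean demand when each customer buys either $0$ or $b$ units.*

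If $V$ is at least a fixed power of $n$, the rate is $n^{-1/2}$ up to constants. If $V=(\log n)^2$, it is $n^{-1/2+\Theta(1/\log\log n)}$. It is $n^{-1/2+o(1)}$ whenever $V/\log n\to\infty$.

### 3.3 The Maximin Order Quantity

Let $\mathcal U$ be the set of laws that are compatible with the empirical $H$ at accuracy $\varepsilon_n$. This set depends on the data, $\alpha$ and $b$ only. We consider
$$\max_{q\ge0}\ \inf_{G\in\mathcal U}\ \pi_G(q).\tag{3}$$
The objective is nondecreasing up to $\inf_{\mathcal U}q_G$ and nonincreasing after $\sup_{\mathcal U}q_G$. Let $\hat q$ be a maximizer between these two points.

**Theorem 3.** *Let the constants depend on $p$ and $c/r$, and assume $\varepsilon_n\le\varepsilon_0$ and $V\ge V_0$. Put $\delta=\delta(\varepsilon_n,V)$.*

*(1) For every $F\in\mathcal D$, with probability at least $1-\alpha$,*
$$\pi_F(q_F)-2r\sigma\delta\le\inf_{G\in\mathcal U}\pi_G(\hat q)\le\pi_F(\hat q)$$
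*and*
$$\pi_F(q_F)-\pi_F(\hat q)\le Cr\,(b\delta+\sigma\delta^2)\,\big(\log(1/\delta)\big)^{1/4}.$$

*(2) For a suitable $k$ there are two laws in $\mathcal D$ with the following property. Every ordering rule, even one that sees the uncensored demands, has regret at least $\gamma r(b/\sqrt n+\sigma/n)$ with probability at least $3/8$ under one of them.*

For fixed $\alpha$, the two regret bounds agree up to $n^{o(1)}$ as $n\to\infty$ with $V/\log n\to\infty$. For comparison, suppose that $F(k)$ is below $\rho$ by a fixed margin and $V$ is large. By (2), every rule restricted to $q\le k$ then has regret of order at least $r\sigma$, regardless of $n$.

## 4 A Model with Multiple Products

Now let $D$ be the vector of demands for $d$ products when all are available. Each customer contributes an independent basket in $[0,b]^d$, and the purchases within a basket may be dependent. The inventory vector is $k\in(0,\infty]^d$, and vector inequalities are read by coordinates.

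We assume only that sales equal $D$ when $D<k$, and that some product sells out otherwise. What customers do after a stockout is unrestricted. For $x<k$, the event that sales are at most $x$ is then the event $D\le x$. The joint distribution function is therefore observed on $\{x<k\}$, with uniform error $O(n^{-1/2})$ at any fixed confidence level (Kiefer, 1961).

Let $\mathcal D^d$ consist of the laws in $\mathcal C_b^d$ for which $\mathbb P(D<k)\ge p$ and the covariance matrix has all its eigenvalues in $[\sigma^2,\Lambda\sigma^2]$.

**Theorem 4.** *Let all constants, including those in $\delta=\delta(\varepsilon,V)$, depend on $d,p,\Lambda$. Suppose that $F,G\in\mathcal D^d$, that $\sup_{x<k}|F(x)-G(x)|\le\varepsilon\le\varepsilon_0$, and that $V\ge V_0$. Then:*

*(1) the marginals satisfy $\|F_j-G_j\|_1\le\sigma\delta$ for every product $j$;*

*(2) the covariance matrices differ by at most $\sigma^2\delta$ in norm;*

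*(3) $\int_Q|F-G|\le\sigma^d\delta$ for every axis-parallel cube $Q$ of side $\sigma$.*

Hence any member of $\mathcal D^d$ that fits the observed distribution function to within the sampling error attains the upper rates of Theorem 2. For $\Lambda\ge4$, the lower bounds for the marginals carry over, by adjoining independent Poisson products that never sell out.

## 5 Conclusion

When many independent customers each buy a bounded amount, the information lost to stockouts is almost entirely recoverable. We have determined the rate of recovery, shown that a maximin order can safely exceed past inventory levels, and extended the recovery to several products with unrestricted substitution.

The results have limits. They do not cover an unobserved shock that moves all customers together. The constants are not optimized, and we make no claim about performance at moderate $V$. Algorithm 1 is analyzed with exact transforms, and we do not bound the cost of a discretization or of solving (3). Removing these restrictions, and finding the dependence on the number of products, are natural next steps.

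## References

Agrawal, N. & Smith, S. A. (1996). Estimating negative binomial demand for retail inventory management with unobservable lost sales. *Naval Research Logistics*, 43.

Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory of Probability and Its Applications*, 49.

Bu, J., Simchi-Levi, D., & Wang, L. (2023). Offline pricing and demand learning with censored data. *Management Science*, 69.

Chen, J., Jin, S., & Qin, H. (2026). The data debt of stockouts: Partial identification and minimax-regret inventory control. arXiv:2611.19323.

Cohen, A. C. (1959). Simplified estimators for the normal distribution when samples are singly censored or truncated. *Technometrics*, 1.

Daskalakis, C., Diakonikolas, I., & Servedio, R. A. (2012). Learning Poisson binomial distributions. *STOC*.

Daskalakis, C., Kontonis, V., Tzamos, C., & Zampetakis, M. (2021). A statistical Taylor theorem and extrapolation of truncated densities. *COLT*.

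Diakonikolas, I., Kane, D. M., & Stewart, A. (2016). Optimal learning via the Fourier transform for sums of independent integer random variables. *COLT*.

Donoho, D. L. & Logan, B. F. (1992). Signal recovery and the large sieve. *SIAM Journal on Applied Mathematics*, 52.

DRN. *Data-Driven Distributionally Robust Newsvendor Models with Censored Demand*. Manuscript.

Gerchberg, R. W. (1974). Super-resolution through error energy reduction. *Optica Acta*, 21.

Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 8.

Hssaine, C. & Sinclair, S. R. (2024). The data-driven censored newsvendor problem. arXiv:2412.01763.

Huh, W. T., Levi, R., Rusmevichientong, P., & Orlin, J. B. (2011). Adaptive data-driven inventory control with censored demand based on Kaplan–Meier estimator. *Operations Research*, 59.

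Ibragimov, I. A. (1977). On determining an infinitely divisible distribution function by its values on a half-line. *Teoriya Veroyatnostei i ee Primeneniya*, 22.

Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific Journal of Mathematics*, 11.

Kumar, R. & Mouchtaki, O. (2026). What is the value of censored data? An exact analysis for the data-driven newsvendor. arXiv:2602.16842.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18.

Nahmias, S. (1994). Demand estimation in lost sales inventory systems. *Naval Research Logistics*, 41.

Papoulis, A. (1975). A new algorithm in spectral analysis and band-limited extrapolation. *IEEE Transactions on Circuits and Systems*, 22.

Rossberg, H.-J. (1974). On a problem of Kolmogorov concerning the normal distribution. *Theory of Probability and Its Applications*, 19.

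Scarf, H. (1958). A min-max solution of an inventory problem. *Studies in the Mathematical Theory of Inventory and Production*.

Turán, P. (1984). *On a New Method of Analysis and Its Applications*. Wiley.

Vulcano, G., van Ryzin, G., & Ratliff, R. (2012). Estimating primary demand for substitutable products from sales transaction data. *Operations Research*, 60.

Wang, C., Jiang, H., & Chen, N. (2026). Demand estimation with unobserved stockout substitution: Exact likelihood maximization. arXiv:2610.34547.

## Proof of the Main Results

A compound Poisson variable is a limit of sums of independent variables that each equal one jump with small probability and zero otherwise. Moments and Laplace transforms converge along this limit. Thus (2) and its multivariate form extend from finite sums to the whole class.

### Proof of Lemma 1.

We have $x_2<k$ because $H(k-)\ge p-\varepsilon>p/2$. Also $H(x_i-)\le ip/4\le H(x_i)$.

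Let $G$ be compatible, and suppose that $e_G:=\varepsilon+b/\sigma_G\le p/16$. By (2), $|\Phi((x_i-\mu_G)/\sigma_G)-ip/4|\le e_G$ for $i=1,2$. Inverting $\Phi$ and solving the two linear equations gives
$$|\mu_G-\mu_0|+|\sigma_G-\sigma_0|\le C\sigma_Ge_G .$$
This applies to $F$ and yields the bounds on $\sigma_0$.

Any compatible $G$ puts mass at least $p/8$ on each of $(-\infty,x_1]$ and $[x_2,\infty)$. Hence $\sigma_G\ge\gamma(x_2-x_1)\ge\gamma\sigma$. So $e_G\le C(\varepsilon+V^{-1/2})$, and the displayed estimate applies to $G$ too. ∎

### Proof of Lemma 2.

*One summand.* Let $Y$ be centered, with $|Y|\le1$, covariance $S$ and $v=\mathbb E|Y|^2$. Choose a real $\theta$ so that $W=e^{-i\xi\cdot Y-i\theta}$ has mean $1-g\in[0,1]$. Then $\mathbb E|W-1|^2=2g$. Put $\omega=\mathbb E[Y\operatorname{Im}W]$, so that $|\omega|\le\sqrt{2gv}$. For $z\in\mathbb C^d$ with $|z|\le1$, the identity $\mathbb EY=0$ and the Cauchy–Schwarz inequality give
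$$\big|\mathbb E[W\,z\cdot Y]-i\omega\cdot z\big|\le g|z|,\qquad\big|\mathbb E[W(z\cdot Y)^2]-z^\top Sz\big|\le|z|^2\sqrt{2gv}.$$
Expand $e^{-z\cdot Y}$ to second order and use $|z|^2\sqrt{gv}\le g|z|+v|z|^3$. We obtain $\mathbb E[We^{-z\cdot Y}]=1+w$, where
$$w=-g-i\omega\cdot z+\tfrac12z^\top Sz+O(g|z|+v|z|^3).$$
It follows that
$$|w|^2\le\tfrac32g^2+3|w+g|^2\le\tfrac32g+C(g|z|+v|z|^3).$$
Since $\log|1+w|\le\operatorname{Re}w+|w|^2/2$, the terms involving $g$ total at most $-g/4+Cg|z|$. This is nonpositive for $|z|\le\gamma$. Therefore
$$\big|\mathbb Ee^{-(z+i\xi)\cdot Y}\big|\le\big|e^{-i\omega\cdot z+z^\top Sz/2}\big|\,e^{Cv|z|^3},\qquad|z|\le\gamma .$$

*The sum.* Apply this to each centered summand of $X$ divided by $\tau\sqrt d$, and multiply. We get a real vector $\omega$ such that the entire function $a(z)=e^{i\omega\cdot z-z^\top\Sigma_0z/2}A(z+i\xi)$ satisfies
$$|a(z)|\le\exp\big(C\tau(|z|+|z|^2+|z|^3)\big),\qquad|z|\le\gamma/\tau .$$
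For one summand, $g\le|\xi|^2v/2$, so its contribution to $\omega$ is at most $|\xi|v$. Thus $|\omega|\le|\xi|\operatorname{tr}\Sigma$ for the sum. A compound Poisson part is then covered by passing to a subsequence in its approximation by finite sums.

Put $R_1=(m/\tau)^{1/3}$. If $m\tau^2$ is small enough, then $2R\sqrt m\le R_1\le\gamma/\tau$, and $|a|\le e^{Cm}$ on the complex ball of radius $R_1$. Let $P$ be the Taylor polynomial of $a$ of degree $m-1$. Cauchy's estimate on each complex line through the origin gives
$$|a(z)-P(z)|\le2e^{Cm}(R\sqrt m/R_1)^m\le(Cm\tau^2)^{m/6},\qquad|z|\le R\sqrt m .$$
For real $z$ we have $|e^{i\omega\cdot z}|=1$, which proves the first claim. The second is the bound on $|a|$ at $\xi=0$. ∎

### Proof of Lemma 3.

Turán's first main theorem (Turán, 1984) states that if $|\zeta_l|\ge1$ for $l=1,\dots,N$, then for all complex $b_l$ and every integer $\nu_0\geq0$,
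$$\max_{\nu_0<\nu\le\nu_0+N}\Big|\sum_lb_l\zeta_l^\nu\Big|\ge\Big(\frac{N}{2e(\nu_0+N)}\Big)^N\Big|\sum_lb_l\Big| .$$
By taking finite differences in $\theta$, each $e^{i\theta\nu}P(\nu)$ is a pointwise limit of linear combinations of $m$ exponentials with $|\zeta_l|=1$. Apply the theorem with $N=2m$ and pass to the limit. ∎

### Proof of Theorem 1.

We may enlarge $\varepsilon$ to $e^{-L}$. Fix a compatible $G$, work in the rescaled units, and let $A$ be the Laplace transform of the law $G$.

By Lemma 1, Lemma 2 applies with $d=1$, $\Sigma_0=1$, $R=10K$ and $\tau=C(\varepsilon+V^{-1/2})$. Indeed, $m\tau^2\le C(Le^{-2L}+\gamma_0)$ is as small as required. Since $6\le m\le L$,
$$\eta\le C^m\big[(m\varepsilon^2)^{m/6}+(L/V)^{m/6}\big]\le C^m\varepsilon.\tag{4}$$

We track the error outside the window $[-U,\kappa)$ by
$$\mathcal E=\big\|e^{x}(\widehat F-G)\mathbf 1_{x\ge\kappa}\big\|_2+e^{-U^2/2}\big\|e^{-Ux}(\widehat F-G)\mathbf 1_{x<-U}\big\|_2 .$$
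We have $U\le5u$, together with the bounds $1-G(x)\le A(-2)e^{-2x}$ and $G(x)\le A(2U)e^{2Ux}$. So initially $\mathcal E\le C^m$.

*Step 1: the error at the nodes.* Put $N_j=e^{-z_j^2/2}\|e^{-z_jx}(\widehat F-G)\|_2$. Each node $z$ lies in $[u-1,U-u]$. We split the line into three parts.

- On $x\ge\kappa$, $e^{-z^2/2-zx}\le e^{-z^2/2+(z+1)|\kappa|}e^x\le e^{-u^2/4}e^x$, provided $K$ is large.
- On $x<-U$, $e^{-z^2/2-zx}\le e^{-(U-z)^2/2}e^{-U^2/2-Ux}\le e^{-u^2/4}e^{-U^2/2-Ux}$.
- On the window, $|\widehat F-G|\le\varepsilon$, because $\kappa$ corresponds to $x_2<k$.

Hence at every node
$$N_j\le e^{-u^2/4}\mathcal E+e^{U^2/2}\varepsilon.\tag{5}$$

*Step 2: extrapolation.* Put $a_j(\xi)=e^{-z_j^2/2}A(z_j+i\xi)$. The ratio $A(s)/s$ is the Laplace transform of the function $G$ when $\operatorname{Re}s>0$, and of $G-1$ when $\operatorname{Re}s<0$. By Plancherel's theorem, at each node
$$\frac1{2\pi}\int\frac{|y_j(\xi)-a_j(\xi)|^2}{|z_j+i\xi|^2}\,d\xi=N_j^2 .$$

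Fix $\xi$, and let $|\cdot|_*$ be the Euclidean norm over the nodes. Lemma 2 provides a function $f^*$ of the fitted form that is within $\eta$ of $a_j(\xi)$ at every grid point $z_j$. On the grid, reducing $\omega$ modulo $2\pi m/u$ only changes a constant factor, so the restriction on $\omega$ loses nothing. Since $f_\xi$ is a least-squares fit,
$$|f_\xi-f^*|_*\le2|y-f^*|_*\le2|y-a|_*+2\sqrt{2m}\,\eta .$$
Apply Lemma 3 to $f_\xi-f^*$ with $\nu_0=m$, reading the grid from either end. The constant is $(3e)^{2m}\le70^m$. For $l\in\{0,4m+1\}$ this gives
$$|f_\xi(z_l)-a_l(\xi)|\le70^m\big(2|y-a|_*+2\sqrt{2m}\,\eta\big)+\eta .$$

Divide by $|z_l+i\xi|$, which is at least $|1+i\xi|$ and hence at least $|z_j+i\xi|/U$. Take $L^2$ norms in $\xi$. This shows that step 3 of the algorithm is well defined. By Plancherel's theorem and (5), the new error satisfies
$$\mathcal E^{\rm new}\le C_*\,70^m\sqrt m\,U\big(e^{-u^2/4}\mathcal E+e^{U^2/2}\varepsilon+\eta\big),$$
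where $C_*$ is an absolute constant.

*Step 3: contraction.* Choose $K$ so that $5C_*Km\,70^me^{-K^2m/4}\le1/2$ for all $m\ge1$. This choice precedes all the constants that come from Lemma 2. By (4),
$$\mathcal E^{\rm new}\le\tfrac12\mathcal E+C^m\varepsilon .$$
After $\lceil2L\rceil$ rounds, $\mathcal E\le C^m\varepsilon$. By the Cauchy–Schwarz inequality,
$$\|\widehat F-G\|_1+\|\widehat F-G\|_2\le C\mathcal E+2U\varepsilon\le C^m\varepsilon .$$
Finally, $\sigma_0\le3\sigma$ and $m\le6+6L/\log(V/L)$. The theorem follows, with a constant $C_0$ that does not depend on $\gamma_0$. ∎

### Proof of Theorem 2.

The upper bounds follow from Theorem 1 and (1) with $\alpha=1/4$, taking $\gamma_1\le\gamma_0$. In case (2) we use $\delta\le C_0e^{-L/2}$ and $L\ge\gamma V$.

For the lower bounds, take $b=1$. We use the two-point method. Suppose that one period of sales has $\chi^2$ divergence at most $\gamma/n$ between $F,G\in\mathcal D$. Then the laws of the sample are within $1/4$ in total variation, and every test errs with probability at least $3/8$ under one of them. Since $\|F-G\|_1\ge|\mu_F-\mu_G|$, it suffices to separate the means.

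*A family of Bernoulli sums.* Let
$$P_N(w)=\prod_{i=1}^N\frac{w+3+i/N}{4+i/N}.$$
At the points $w_l=-3-(l+\frac12)/N$, $l=0,\dots,N$, this polynomial alternates in sign, and
$$|P_N(w_l)|\ge(5N)^{-N}2^{-N}\,l!\,(N-l)!\ge(20e)^{-N}>55^{-N}.$$
Let $Q$ be a real polynomial such that
$$\deg Q\le N,\qquad Q(1)=0,\qquad|Q|\le55^{-N}\text{ on }[-5,0].\tag{6}$$
Then $P_N+Q$ has $N$ roots in $(-5,-3)$ and equals one at $w=1$. It is therefore the generating function of a sum of $N$ independent Bernoulli variables with parameters in $(1/6,1/4)$.

*Case (2).* Take $N=\lceil8V\rceil$, $k=N-1$ and $Q(w)=330^{-N}w^{N-1}(w-1)$. Condition (6) holds. The laws with generating functions $P_N$ and $P_N+Q$ have variances in $[V,4V]$, and by Chebyshev's inequality they lie in $\mathcal D$. They produce identical sales distributions, while their means differ by $330^{-N}$. This gives $\mathcal R\ge e^{-CV}$ for every $n$.

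*Case (1).* Put $\lambda=2V$. The Poisson laws with means $\lambda$ and $\lambda+\gamma\sqrt{\lambda/n}$ already give $\mathcal R\ge\gamma n^{-1/2}$. To improve this, let $\ell$ be an integer with $1\le\ell\le V$, and set
$$a=\frac{\sqrt{\lambda\ell}}8,\qquad T_a(w)=\sum_{j=0}^\ell\frac{a^j(w-1)^j}{j!},\qquad Q(w)=t\,w^\ell\big(T_a(w)-T_{2a}(w)\big).$$
On $[-5,0]$ we have $|Q|\le2t\,5^\ell(12ea/\ell)^\ell$. So (6) holds with $N=2\ell$ whenever
$$0<t\le(\gamma\ell/V)^{\ell/2}.\tag{7}$$

Let $F$ and $G$ have generating functions $e^{\lambda(w-1)}P_{2\ell}(w)$ and $e^{\lambda(w-1)}(P_{2\ell}+Q)(w)$, with mass functions $f$ and $g$. Both belong to $\mathcal C_1$ and have variances in $[V,4V]$. Their means differ by $ta$, and $ta\le\sqrt\lambda$ by (7).

Let $Y$ have generating function $P_{2\ell}$, and put $k=\lceil\lambda+\mathbb EY+C_1\sqrt\lambda\rceil$. For a large constant $C_1$, both laws lie in $\mathcal D$. By (2), $1-F(k-)\ge\gamma$.

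Write $\psi_\lambda$ for the Poisson mass function. The mean and variance of $Y$ are at most $\ell/2$, so the event $\mathbb EY-2\sqrt\ell\le Y\le\ell$ has probability at least $3/8$. On this event, every integer $x<k$ satisfies
$$x-\ell\le x-Y\le\lambda+(C_1+2)\sqrt\lambda .$$
The function $\psi_\lambda$ increases up to its mode. From there to $\lambda+(C_1+2)\sqrt\lambda$ it stays within a constant factor of its maximum. Hence
$$f(x)=\mathbb E\psi_\lambda(x-Y)\ge\gamma\,\psi_\lambda(x-\ell),\qquad x<k.\tag{8}$$

Let $h_a$ be the sequence with generating function $e^{\lambda(w-1)}T_a(w)$. Then $g(x)-f(x)=t\,(h_a-h_{2a})(x-\ell)$. The identity
$$\sum_y\frac{\psi_{\lambda+s}(y)\psi_{\lambda+s'}(y)}{\psi_\lambda(y)}=e^{ss'/\lambda}$$
shows that the terms of the expansion of $\psi_{\lambda+s}$ in powers of $s$ are orthogonal with weight $1/\psi_\lambda$. This is the Charlier expansion, and $h_s$ is its truncation. For $s\in\{a,2a\}$ we therefore have
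$$\sum_y\frac{(h_s-\psi_{\lambda+s})^2(y)}{\psi_\lambda(y)}=\sum_{j>\ell}\frac{(s^2/\lambda)^j}{j!}\le e^{-\ell},$$
since $s^2/\lambda\le\ell/16$.

The laws $\psi_{\lambda+s}$ lie mostly in the censored region. Bounding the likelihood ratio by its largest value, and using $\log(1+x)\le x-x^2/4$ on $[0,1]$, we get
$$\sum_{y\le\lambda+C_1\sqrt\lambda}\frac{\psi_{\lambda+s}(y)^2}{\psi_\lambda(y)}\le e^{-s}\Big(1+\frac s\lambda\Big)^{\lambda+C_1\sqrt\lambda}\le\exp\Big(-\frac{s^2}{4\lambda}+\frac{C_1s}{\sqrt\lambda}\Big)\le Ce^{-\ell/512}.$$

For $x<k$ we have $x-\ell\le\lambda+C_1\sqrt\lambda$. So (8) and the last two bounds give
$$\sum_{x<k}\frac{(g(x)-f(x))^2}{f(x)}\le Ct^2e^{-\ell/512}.$$
By the Cauchy–Schwarz inequality and $1-F(k-)\ge\gamma$, the atom of sales at $k$ adds at most a constant multiple of this to the $\chi^2$ divergence.

We may therefore take $t=\gamma n^{-1/2}e^{\ell/1024}$, provided (7) holds. For that it suffices that $(CV/\ell)^\ell\le n$. This is true for
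$$\ell=\Big\lfloor\frac{\gamma\log n}{\log(V/\log n)}\Big\rfloor$$
with $\gamma$ small. Since $ta\ge\gamma t\sigma$, the lower bound follows when $\ell\ge1$. When $\ell=0$, it follows from $\mathcal R\ge\gamma n^{-1/2}$. ∎

### Proof of Theorem 3.

*Part (1).* Work on the event (1), so that $F\in\mathcal U$. By Theorem 1, for each $G\in\mathcal U$ the difference $\Delta=F-G$ satisfies $\|\Delta\|_1\le2\sigma\delta$ and $\|\Delta\|_2^2\le4\sigma\delta^2$. The first claim follows by comparing $\hat q$ with $q_F$ in (3).

Regret is convex and continuous in $q$, so it suffices to bound the regret of $q_G$ for $G\in\mathcal U$. Since $q_G$ is optimal for $G$,
$$\pi_F(q_F)-\pi_F(q_G)\le r\Big|\int_{q_F}^{q_G}\Delta\Big| .$$
Put $\beta=\max\{b,\sigma\delta\}$. By (2) and Lemma 1, $|q_F-q_G|\le C\beta$. It remains to prove that every interval $I$ of length $\beta$ satisfies
$$\int_I|\Delta|\le C\beta\delta\,\big(\log(1/\delta)\big)^{1/4}.\tag{9}$$
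Choose units with $\beta=1$, so that $b\le1$ and $\sigma\delta\le1$.

Let $\varphi_F$ be the characteristic function of $F$. Add the laws of the symmetrized summands $X_i-X_i'$ and twice the Lévy measure of $Z$. This gives a measure $M$ on $[-1,1]$ with $\int x^2dM=2\sigma_F^2$ and
$$|\varphi_F(\xi)|^2\le e^{-\Gamma(\xi)},\qquad\Gamma(\xi)=2\int\sin^2(\xi x/2)\,dM(x).$$
The function $\sqrt\Gamma$ is even and subadditive, and $\Gamma(\xi)\ge4\sigma_F^2\xi^2/\pi^2$ for $|\xi|\le\pi$.

Put $t=\delta^{3/2}$. Two points at which $|\varphi_F|>t$, and which lie within distance $2$ of each other, must then lie within $C\sqrt{\log(1/t)}/\sigma$ of each other. The same holds for $G$, whose standard deviation is of order $\sigma$ by Lemma 1. Hence the set
$$E=\{\xi:\max(|\varphi_F(\xi)|,|\varphi_G(\xi)|)>t\}$$
meets each interval of length $2$ in measure at most $C\sqrt{\log(1/\delta)}/\sigma$.

The set $E$ is symmetric and contains $[-\gamma/\sigma,\gamma/\sigma]$. Write $\Delta=\Delta_1+\Delta_2$ by splitting the Fourier transform $\widehat\Delta$ between $E$ and its complement. Off $E$ we have $|\widehat\Delta|\le2t/|\xi|$, so
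$$\|\Delta_2\|_2^2\le C\sigma t^2\le C\delta^2 .$$

Let $x_0$ be the midpoint of $I$ and put $w(x)=2\sin(x-x_0)/(x-x_0)$. Then $w\ge1$ on $I$ and $|\widehat w|=2\pi\mathbf 1_{[-1,1]}$. By the Cauchy–Schwarz inequality,
$$|\widehat{w\Delta_1}(\xi)|^2\le\big|E\cap[\xi-1,\xi+1]\big|\int_{\xi-1}^{\xi+1}|\widehat\Delta|^2 .$$
Integrating in $\xi$ gives $\int_I|\Delta_1|^2\le C\delta^2\sqrt{\log(1/\delta)}$. This proves (9).

*Part (2).* Take $b=1$ and $j_0=\lfloor5V/2\rfloor$. By continuity, some $\lambda_0\in(2V,3V)$ makes the Poisson distribution function equal $\rho$ at $j_0$. By Chebyshev's inequality, $|j_0-\lambda_0|\le C\sqrt V$.

Let $F_\pm$ be Poisson with means $\lambda_0\pm\gamma\sqrt{V/n}$. Both lie in $\mathcal D$ for $k=\lambda_0+C\sqrt V$. The laws of $n$ uncensored demands under $F_+$ and $F_-$ are within $1/4$ in total variation.

Poisson probabilities within $C\sqrt V$ of the mean are of order $V^{-1/2}$. The derivative in $\lambda$ of the Poisson distribution function at $j$ is $-\psi_\lambda(j)$. Consequently
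$$F_+\le\rho-\gamma n^{-1/2}\qquad\text{and}\qquad F_-\ge\rho+\gamma n^{-1/2}$$
on an interval that starts at $j_0$ and has length $\max\{1,\gamma\sqrt{V/n}\}$.

An order to the left of its midpoint loses at least $\gamma r(n^{-1/2}+\sqrt V/n)$ under $F_+$. Any other order loses as much under $F_-$. The two-point argument completes the proof. ∎

### Proof of Theorem 4.

Enlarge $\varepsilon$ to $e^{-L}$ and rescale by $x\mapsto(x-\mu_F)/\sigma$. Then $F$ has mean zero and a covariance $\Sigma$ with $I\preceq\Sigma\preceq\Lambda I$. Let $\kappa$ now denote the image of $k$. By Chebyshev's inequality, $\kappa_j\ge-C$ for all $j$.

*Step 1: means and covariances.* There is a box in $\{x<\kappa\}$, within distance $C$ of the origin, whose $F$-probability is at least $p/2$. Its $G$-probability is at least $p/2-2^d\varepsilon$, so $|\mu_G|\le C$.

For a sum of independent centered vectors $Y_i$ with total covariance $S$, the probability of any convex set differs from its normal approximation by at most $Cd^{1/4}\sum_i\mathbb E|S^{-1/2}Y_i|^3$ (Bentkus, 2005). Thus the normal distribution functions with parameters $(0,\Sigma)$ and $(\mu_G,\Sigma_G)$ differ by at most $\varepsilon+CV^{-1/2}$ on a fixed unit cube inside $\{x<\kappa\}$.

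The map from normal parameters to the distribution function on this cube is smooth. It is injective and has an injective derivative, because a normal log-density and its parameter derivatives are quadratic polynomials, determined by their values on the cube. Such a map is bi-Lipschitz on compact sets. Hence
$$|\mu_G|+\|\Sigma_G-\Sigma\|\le\tau:=C(\varepsilon+V^{-1/2}).$$

Let $u=K\sqrt m$, with $K$ to be chosen, and let $\mathcal Z=[-1,3u]^d$. Lemma 2 applies on $\mathcal Z$ to the Laplace transforms $A$ and $B$ of both laws, with $\Sigma_0=\Sigma$. As in (4), $\eta\le C^m\varepsilon$.

*Step 2: a weighted norm.* Let $\Delta$ be the convolution of the signed measure $dF-dG$ with $\prod_je^{-2x_j}\mathbf 1_{x_j\ge0}$. Its Laplace transform is $(A-B)(s)/\prod_j(s_j+2)$.

Let $\mathcal K_j$ denote convolution with $e^{-2x}\mathbf 1_{x\ge0}$ in coordinate $j$. Then $\Delta=\prod_j(I-2\mathcal K_j)(F-G)$. Each $\mathcal K_j$ uses only smaller arguments, so $|\Delta|\le2^d\varepsilon$ on $\{x<\kappa\}$. Define
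$$N(z)=e^{-z^\top\Sigma z/2}\|e^{-z\cdot x}\Delta\|_2,\qquad\mathcal M=\sup_{z\in\mathcal Z}N(z).$$
By Plancherel's theorem, $\mathcal M$ is finite.

*Step 3: weights that favor the observed region.* Let $v_0$ minimize $v^\top\Sigma v$ over the probability simplex. The optimality conditions give $(\Sigma v_0)_j\ge v_0^\top\Sigma v_0\ge1/d$ for all $j$. Adding a small constant to each coordinate, we obtain a vector $v$ and a constant $\gamma_2\in(0,1)$ such that $\gamma_2\le v_j\le2$ and $(\Sigma v)_j\ge\gamma_2$ for all $j$.

Put $\zeta=\gamma_2u/(4\Lambda)$, and let $\mathcal B\subset\mathcal Z$ be the ball of radius $\zeta$ around $uv$. Fix $z\in\mathcal B$. The cube $\{|x+\Sigma z|_\infty\le\zeta\}$ lies in $\{x\le-\gamma_2u/2\}$, and hence in $\{x<\kappa\}$ for large $K$. It contributes at most $e^{Cu^2}\varepsilon$ to $N(z)$.

The complement of the cube is covered by the $2d$ half-spaces $\pm(x+\Sigma z)_j>\zeta$. On one of these, use $z'=z\mp te_j\in\mathcal Z$ with $t=\zeta/\Lambda$. There
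$$e^{-z^\top\Sigma z/2-z\cdot x}\le e^{-t\zeta+t^2\Sigma_{jj}/2}\,e^{-z'^\top\Sigma z'/2-z'\cdot x}.$$
Since $\Sigma_{jj}\le\Lambda$, we conclude that
$$N(z)\le e^{Cu^2}\varepsilon+2d\,e^{-\zeta^2/(2\Lambda)}\mathcal M,\qquad z\in\mathcal B.\tag{10}$$

*Step 4: extrapolation.* Fix $z^0\in\mathcal Z$. Move from $z^0$ along the ray through $uv$, or along any ray if $z^0=uv$, in steps of length $\zeta/(2m+1)$. For some $\nu_0\le C_1m$, the points $z^\nu$ with $\nu_0<\nu\le\nu_0+2m$ all lie in $\mathcal B$. The constant $C_1$ does not depend on $K$.

For each $\xi$, put $a(z)=e^{-z^\top\Sigma z/2}(A-B)(z+i\xi)$. By Lemma 2, at the points of the ray in $\mathcal Z$, this function is within $2\eta$ of a function of the form in Lemma 3. Hence
$$|a(z^0)|\le C_2^m\sum_{\nu=\nu_0+1}^{\nu_0+2m}|a(z^\nu)|+C^m\eta,$$
with $C_2$ independent of $K$.

Divide by $\prod_j|z^0_j+2+i\xi_j|$, and note that $|z^\nu_j+2+i\xi_j|\le(3u+2)|z^0_j+2+i\xi_j|$. Plancherel's theorem and (10), followed by a supremum over $z^0$, give
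$$\mathcal M\le4dm\,C_2^m(3u+2)^de^{-\zeta^2/(2\Lambda)}\mathcal M+C^m\varepsilon .$$
Since $\zeta^2$ is a fixed multiple of $K^2m$, a large $K$ makes the coefficient of $\mathcal M$ on the right at most $1/2$ for all $m$. Thus $\mathcal M\le C^m\varepsilon$.

*Step 5: conclusions.* Using the points $z\in\{-1,1\}^d$, we get $\|e^{|x|_1}\Delta\|_2\le C^m\varepsilon$. By the Cauchy–Schwarz inequality,
$$\int(1+|x|^2)\,|\Delta|\le C^m\varepsilon .$$
Differentiating $(A-B)(s)=\prod_j(s_j+2)\int e^{-s\cdot x}\Delta(x)\,dx$ once and twice at $s=0$ proves (2) of the theorem.

Let $\mathcal J_j$ denote integration from $-\infty$ in coordinate $j$. Then $F-G=\prod_j(I+2\mathcal J_j)\Delta$. So $\int_Q|F-G|\le3^d\|\Delta\|_1$ for every unit cube $Q$, which proves (3).

Finally, let $\Delta_j$ be $2^{d-1}$ times the integral of $\Delta$ over the coordinates other than $j$. Then $\int\Delta_j=0$ and $F_j-G_j=\Delta_j+2\mathcal J_j\Delta_j$. Therefore
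$$\|F_j-G_j\|_1\le\int(1+2|x|)\,|\Delta_j(x)|\,dx\le C^m\varepsilon ,$$
which proves (1). In each case $C^m\varepsilon\le\delta$ for a suitable $C_0$. ∎
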